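# False discovery rates of one-sided tests: An elementary derivation of the expansions

Claude

*Autonomous unpublished manuscript*

**Abstract:** DasGupta and Zhang gave third order expansions, under a smooth prior, for the probability that a rejected one-sided null hypothesis is true and for the probability that an accepted one is false. They treated the sample mean in a continuous exponential family and the sample median in a location family. We derive both results, with full error estimates, without invoking an Edgeworth or a Cornish–Fisher expansion. We differentiate the power function and complete a square in the logarithm of the derivative. In the exponential family, only the first order behavior of the critical value is needed. The derivation also corrects one term of the published third order coefficient, and an exact calculation confirms the correction.

## 1. Introduction

Sorić [14] asked what share of the discoveries announced by significance tests are false, and Benjamini and Hochberg [2] turned that share into a criterion for multiple testing. A related discussion concerns the agreement of p-values with posterior probabilities. Berger and Sellke [3] found it poor for sharp null hypotheses, while Casella and Berger [4] found it much better for one-sided ones. DasGupta and Zhang [7] joined the two subjects by expanding the error rates of a fixed level one-sided test under a prior. The asymptotic risk of the Bayes test in an exponential family had been studied earlier by Johnson and Truax [11].

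The derivation in [7] is long. For the exponential family, it expands the critical value, restandardizes it at a moving parameter value, inserts the result in an Edgeworth expansion at that value, and expands again. This produces about ten remainder terms, whose analysis is only outlined. For the median, it starts from the expansion of Reiss [13]. We know of no later proof. The purpose of this note is to give a short and complete one, using the central limit theorem, Taylor's formula, exponential tail bounds and one Fourier estimate.

Let $X_1,\dots,X_n$ be i.i.d. given a parameter $\theta$ in an open interval $\Omega$, and consider
$$H_0:\theta\le\theta_0\quad\text{vs}\quad H_1:\theta>\theta_0 .$$
Let $\theta$ have a proper prior density $g$ with $0<\lambda=P(\theta>\theta_0)<1$. We assume only that $g'''(\theta_0)$ exists. Put
$$A_n=P(\theta\le\theta_0,\ \text{reject}),\qquad \tilde A_n=P(\theta>\theta_0,\ \text{accept}).$$
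The two error rates are
$$\delta_n=P(H_0\mid\text{reject})=\frac{A_n}{\lambda+A_n-\tilde A_n},\qquad 
\epsilon_n=P(H_1\mid\text{accept})=\frac{\tilde A_n}{1-\lambda-A_n+\tilde A_n}.$$
With $h=n^{-1/2}$, we shall prove that
$$A_n=a_1h+a_2h^2+a_3h^3+O(h^4),\qquad \tilde A_n=\tilde a_1h+\tilde a_2h^2+\tilde a_3h^3+O(h^4),\tag{1}$$
with explicit coefficients. Division then gives the main result of [7],
$$\delta_n=\frac{c_1}{\sqrt n}+\frac{c_2}{n}+\frac{c_3}{n^{3/2}}+O(n^{-2}),\qquad 
\epsilon_n=\frac{d_1}{\sqrt n}+\frac{d_2}{n}+\frac{d_3}{n^{3/2}}+O(n^{-2}),\tag{2}$$
where, with $b_j=\tilde a_j-a_j$,
$$c_j=\frac1\lambda\Big(a_j+\sum_{i=1}^{j-1}b_ic_{j-i}\Big),\qquad d_j=\frac1{1-\lambda}\Big(\tilde a_j-\sum_{i=1}^{j-1}b_id_{j-i}\Big).$$

Several ingredients have a history. The derivative of the power function is Fisher's fiducial density [8], evaluated at the critical value. Its closeness to a posterior density goes back to Welch and Peers [17]. Veronese and Melilli [16] expand the fiducial distribution with error $O(n^{-1})$, using Edgeworth methods. Polynomial substitutions that normalize a distribution are the idea of Cornish and Fisher [6], although we verify ours directly. The kernel in the Appendix is a tilted form of the zero bias density of Goldstein and Reinert [9]. The splitting of a density used there is Prokhorov's method [12]; see also Bally and Caramellino [1].

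Throughout, $\phi$ and $\Phi$ are the standard normal density and CDF, $0<\alpha<1$, $z=\Phi^{-1}(1-\alpha)$ and $L=\log n$. **The letter $R$ denotes any function of $v\in[-L,L]$ satisfying $|R|\le Ch^3(1+|v|)^C$** for large $n$, with $C$ free of $n$ and $v$. Such a function tends to zero uniformly, so $e^R=1+R$. A term written "const" may depend on $n$ but not on the variable.

## 2. Connection to the FDR and to the power function

We first recall why $\delta_n$ is a false discovery rate ([7], Section 2; see also Storey [15]). Fix $n$, suppose that rejection has positive probability, and run the test in $m$ independent experiments whose parameters $\theta_i$ are drawn from the prior. The pairs (parameter, sample) are i.i.d. By the strong law, the proportion of true nulls among the rejections tends to $\delta_n$ almost surely as $m\to\infty$. By Fubini's theorem, this remains true conditionally on almost every sequence $(\theta_i)$. The Benjamini–Hochberg FDR is the conditional mean of that proportion, so it tends to $\delta_n$ by bounded convergence.

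We next reduce (1) to a property of the power function. Each model has a natural scale $\sigma>0$, and we take $\sigma(\theta-\theta_0)$ as the new parameter $\theta$. Let $G$ be its prior CDF minus the value of that CDF at $0$. Then $|G|\le1$ and
$$G(\theta)=g_0\theta+\frac{g_1}2\theta^2+\frac{g_2}6\theta^3+O(\theta^4),\qquad g_j=\frac{g^{(j)}(\theta_0)}{\sigma^{j+1}}.$$
Write $\beta(\theta)=P_\theta(\text{reject})$. In both models $\beta$ is nondecreasing and locally absolutely continuous. For a normal mean, $\beta(hv)=\Phi(v-z)$ exactly. The following proposition says that it is enough to come close to this after a polynomial change of variable.

**Proposition 1.** *Let $\psi_1,\psi_2$ be fixed polynomials, and put*
$$\psi(v)=v+h\psi_1(v)+h^2\psi_2(v),\qquad H(v)=\beta(h\psi(v)).$$
*Suppose that*
$$H(-L)+1-H(L)=O(h^4)\tag{3}$$
*and that, for some numbers $K_n$,*
$$H'(v)=K_n\,\phi(v-z)(1+R)\quad\text{a.e. on }[-L,L].\tag{4}$$
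*Let $V\sim N(z,1)$. Then (1) holds with*
$$a_j=-E[Q_j(V);V<0]+\Delta_j,\qquad \tilde a_j=E[Q_j(V);V>0]+\Delta_j,$$
*where $\Delta_1=\Delta_2=0$, $\Delta_3=\frac12g_0\psi_1(0)^2\phi(z)$, and*
$$Q_1=g_0v,\qquad Q_2=g_0\psi_1+\tfrac12g_1v^2,\qquad Q_3=g_0\psi_2+g_1v\psi_1+\tfrac16g_2v^3 .$$

*Proof.* Integrating (4) and using (3) gives $K_n=1+O(h^3)$. For large $n$, the function $\psi$ increases on $[-L,L]$ and has one zero there, $v_0=-h\psi_1(0)+O(h^2)$. By (3) and monotonicity, parameters outside $[h\psi(-L),h\psi(L)]$ contribute $O(h^4)$ to $A_n=\int_{\theta\le0}\beta\,dG$ and to $\tilde A_n=\int_{\theta>0}(1-\beta)\,dG$. Integration by parts therefore gives
$$A_n=-\int_{-L}^{v_0}G(h\psi)H'\,dv+O(h^4),\qquad \tilde A_n=\int_{v_0}^{L}G(h\psi)H'\,dv+O(h^4).$$
By Taylor's formula, the integrand is $\phi(v-z)(hQ_1+h^2Q_2+h^3Q_3+hR)$. With $0$ in place of $v_0$, the integrals thus give the stated expectations, with error $O(h^4)$.

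In both cases it remains to add the integral from $v_0$ to $0$. There the integrand is $hg_0\phi(z)(v-v_0)+O(h^3)$, so this integral is $\frac12hg_0\phi(z)v_0^2+O(h^4)=h^3\Delta_3+O(h^4)$. $\square$

The expectations are elementary. The variable $N=z-V$ is standard normal, and
$$E[N^k;N>z]=\alpha,\quad \phi(z),\quad z\phi(z)+\alpha,\quad (z^2+2)\phi(z)\qquad(k=0,1,2,3).\tag{5}$$
In particular, the numbers $M_k=-E[V^k;V<0]$ are
$$M_1=\phi(z)-\alpha z,\qquad M_2=z\phi(z)-\alpha(z^2+1),\qquad M_3=(z^2+2)\phi(z)-\alpha(z^3+3z).$$
Replacing $\alpha$ by $\alpha-1$ in (5) gives $-E[N^k;N<z]$. Our polynomials $Q_j$ will be at most cubic. Hence **$\tilde a_j$ is obtained from $a_j$ by replacing $\alpha$ by $\alpha-1$, also inside the $M_k$, and leaving $z$ unchanged.** We shall list only the $a_j$.

## 3. The mean in a continuous exponential family

Let the observations have Lebesgue density $b(x)e^{\theta x-a(\theta)}$. Put $\sigma^2=a''(\theta_0)$ and $\rho_k=a^{(k)}(\theta_0)/\sigma^k$. The UMP test rejects for large $\bar X$, with rejection probability exactly $\alpha$ at $\theta_0$. No smoothness or boundedness of $b$ is assumed.

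**Theorem 1.** *For this test, (1) and (2) hold with*
$$\begin{aligned}
a_1&=g_0M_1,\\
a_2&=\frac{g_1}2M_2-\frac{g_0\rho_3}6(M_2+zM_1),\\
a_3&=\frac{g_2}6M_3-\frac{g_1\rho_3}6(M_3+zM_2)
+g_0\phi(z)\Big[\frac{5z^2+2}{18}\rho_3^2-\frac{3z^2+1}{24}\rho_4\Big]\\
&\qquad+g_0\alpha\Big[\frac{z^3+z}{8}\rho_4-\frac{10z^3+11z}{36}\rho_3^2\Big].
\end{aligned}$$

*Proof.* The Appendix verifies (3) and (4) for
$$\psi_1=-\frac{\rho_3}6v(v+z),\qquad 
\psi_2=\frac{\rho_3^2}{72}v(5v^2+9zv+6z^2-2)-\frac{\rho_4}{24}v(v^2+zv+z^2-1).\tag{6}$$
Here $\Delta_3=0$, so by Proposition 1 we obtain $a_j$ on replacing each $v^k$ in $Q_j$ by $M_k$. $\square$

These are the coefficients in (23) and (24) of [7], with one exception. The bracket multiplying $g_0\phi(z)$ in $a_3$ and $\tilde a_3$ is printed there as
$$\Big(-\frac{z^4}{36}+\frac{4z^2}9+\frac1{36}\Big)\rho_3^2+\frac{1-5z^2}{24}\rho_4.\tag{7}$$
The difference does not affect the normal family. The following calculation, which is independent of our proof, shows that (7) is in error.

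### 3.1. An example

Let the $X_i$ be exponential with rate $1-\theta$, and let $\theta_0=0$. Then $\sigma=1$, $\rho_3=2$ and $\rho_4=6$. Take $\alpha=1/2$ and the uniform prior on $(-1,1)$. Our bracket equals $7/36$, whereas (7) equals $13/36$.

Let $\Gamma$ have the Gamma$(n,1)$ distribution, with median $m$. Then $\beta(\theta)=P(\Gamma/m-1>-\theta)$. So, up to an exponentially small error,
$$2A_n=E(\Gamma/m-1)_+=\frac{n^ne^{-n}}{n!}\cdot\Big(\frac mn\Big)^{n-1}e^{n-m}+\frac{n-m}{2m}.$$
By Choi [5], $m=n-\frac13+O(n^{-1})$. Hence $(m/n)^{n-1}e^{n-m}=1+\frac5{18}h^2+O(h^4)$. Stirling's formula gives $n^ne^{-n}/n!=\phi(0)h\,[1-\frac1{12}h^2+O(h^4)]$. Therefore
$$2A_n=\phi(0)h+\frac16h^2+\frac7{36}\phi(0)h^3+O(h^4),$$
in agreement with Theorem 1.

## 4. The median in a location family

Let the observations have density $f(x-\theta)$, where $f$ has median $0$ and $f(0)>0$, and let $\theta_0=0$. The smoothness of $f$ is left implicit in [7], in the appeal to [13]. We need only that $f'''(0)$ exists. The test rejects when $X_{(\lfloor n/2\rfloor+1)}>hz/\sigma$, where $\sigma=2f(0)$. Put
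$$p=\frac{f'(0)}{4f(0)^2},\qquad q=\frac{f''(0)}{24f(0)^3},$$
and let $\chi=1$ for even $n$ and $\chi=0$ for odd $n$.

**Theorem 2.** *For this test, (1) and (2) hold with*
$$\begin{aligned}
a_1&=g_0M_1,\\
a_2&=\frac{g_1}2M_2-g_0\big[p(z\phi(z)+\alpha)-\chi\alpha\big],\\
a_3&=\frac{g_2}6M_3-g_1\big[p(\alpha z-2\phi(z))+\chi M_1\big]\\
&\qquad-g_0\phi(z)\Big[\big(\tfrac14+q-2p^2\big)(z^2+2)+\tfrac14+2\chi p-\tfrac12(pz^2-\chi)^2\Big].
\end{aligned}$$

*Proof.* Fix the parity of $n$. Multiply the observations and the parameter by $\sigma$. The new error density and its CDF satisfy
$$2f(t)=1+2pt+3qt^2+O(|t|^3),\qquad 2F(t)-1=t+pt^2+qt^3+O(t^4).\tag{8}$$
Let $U$ be the $(\lfloor n/2\rfloor+1)$th smallest of $n$ independent uniform variables on $(0,1)$, and let $Y=(2U-1)/h$. Then
$$H(v)=P(Y>y),\qquad\text{where } y=\frac{2F(hu)-1}{h},\quad u=z-\psi(v).$$
Write $x=z-v$ and choose
$$\psi_1=px^2-\chi,\qquad \psi_2=\tfrac14(x^3+x)+qx^3-2px\psi_1 .$$
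Thus $u=x-h\psi_1-h^2\psi_2$. By (8), $y$ and its derivative agree with $u+hpu^2+h^2qu^3$ and its derivative up to terms $R$. Substituting for $u$ gives
$$y=x+\chi h-\tfrac14h^2(x^3+x)+R,\qquad \frac{dy}{dx}=1-\tfrac14h^2(3x^2+1)+R .$$
The density of $Y$ is proportional to $(1+hy)^{(n-1+\chi)/2}(1-hy)^{(n-1-\chi)/2}$. Its logarithm is
$$\text{const}-\tfrac12(y-\chi h)^2+h^2\big(\tfrac12y^2-\tfrac14y^4\big)+R .$$
Since $H'(v)$ is this density times $dy/dx$,
$$\log H'(v)=\text{const}-\frac{x^2}2+h^2\Big[\frac{x^4+x^2}4+\frac{x^2}2-\frac{x^4}4-\frac{3x^2}4\Big]+R .$$
The bracket vanishes, which proves (4).

For (3), use Hoeffding's inequality [10]: a binomial proportion based on $n$ trials deviates from its mean by at least $t>0$ in a given direction with probability at most $e^{-2nt^2}$. Counting the uniforms below $(1+hy)/2$, we get $P(Y>y)\le e^{-y^2/2}$ for $y>0$ and $P(Y\le y)\le e^{-y^2/2}$ for $y<0$. At $v=\mp L$ we have $y=\pm L+O(1)$, so (3) follows.

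Proposition 1 and (5), with $\psi_1(0)=pz^2-\chi$, now give the coefficients. $\square$

These coefficients coincide with (29)–(31) of [7]. In the notation used there, $f_{11}=p$, $f_{12}=-\chi$, $f_{21}=-p^2/2$, $f_{22}=\frac14+\chi p+q$ and $f_{23}=\frac14-\frac\chi2$.

## Appendix: Details for the exponential family

We prove (3) and (4) for the polynomials (6). Standardize the observations along with the parameter. Their density is then $f(x)e^{\theta x-a(\theta)}$, where $f$ is a density with mean $0$ and variance $1$, and
$$a(\theta)=\frac{\theta^2}2+\frac{\rho_3\theta^3}6+\frac{\rho_4\theta^4}{24}+O(|\theta|^5).$$
The test rejects when $S_n=X_1+\dots+X_n>s$. By the central limit theorem, $hs\to z$.

The likelihood ratio $e^{\theta S_n-na(\theta)}$ is at most $e^{\theta s-na(\theta)}$ on the rejection region if $\theta<0$, and on the acceptance region if $\theta>0$. At $\theta=h\psi(\pm L)$ this bound is $\exp(-L^2/2+O(L))$. This proves (3).

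For (4) we need one auxiliary fact: the density of a long sum is nearly flat.

**Proposition 2.** *Let $f$ be any density with mean $0$ and variance $1$. There are $C^1$ functions $\pi_m$ such that $\|f^{*m}-\pi_m\|_1$ is exponentially small in $m$, $\sup|\pi_m'|=O(1/m)$, and $\sqrt m\,\pi_m(x\sqrt m)\to\phi(x)$ locally uniformly.*

*Proof.* The convolution of $\min(f,1)\in L^2$ with itself is continuous, not identically zero, and at most $f*f$. So we can write $f*f=f_1+f_2$ with $f_1,f_2\ge0$, where $f_1$ is smooth, compactly supported and not identically zero. For $m=2k+i$ with $i\in\{0,1\}$, put
$$\pi_m=f^{*m}-f_2^{*k}*f^{*i}.$$
Its Fourier transform is $\hat\pi_m=(\hat f^{2k}-\hat f_2^{\,k})\hat f^{\,i}$.

Choose $u_0>0$ with $|\hat f(u)|\le e^{-u^2/4}$ for $|u|\le u_0$. Since $f$ is a density, there is $\gamma<1$ with $\int f_2\le\gamma$ and $|\hat f(u)|^2\le\gamma$ for $|u|>u_0$. Then $\|f^{*m}-\pi_m\|_1\le\gamma^k$, and
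$$|\hat\pi_m(u)|\le\begin{cases}e^{-mu^2/4}+\gamma^k,&|u|\le u_0,\\ k\gamma^{k-1}|\hat f_1(u)|,&|u|>u_0.\end{cases}$$
As $\hat f_1$ decreases rapidly, $\int|u\hat\pi_m(u)|\,du=O(1/m)$. Fourier inversion gives a $C^1$ version of $\pi_m$ with the required derivative bound.

The functions $\sqrt m\,\pi_m(x\sqrt m)$ are therefore uniformly Lipschitz. By the central limit theorem, their integrals over intervals converge to those of $\phi$. The last assertion follows. $\square$

**Step 1: The derivative of the power is a likelihood times a smooth factor.** Differentiation under the integral sign gives $\beta'(\theta)=\mathrm{Cov}_\theta(S_n,1_{S_n>s})\ge0$. By symmetry, this equals $nE_\theta[X_n-a'(\theta);S_n>s]$. Change the measure to $P_0$ and condition on $S_{n-1}$. The result is
$$\beta'(\theta)=n\,e^{\theta s-na(\theta)}J(\theta),\qquad J(\theta)=\int r_\theta(y)\,f^{*(n-1)}(s-y)\,dy,\tag{9}$$
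where, for $X$ with density $f$,
$$r_\theta(y)=E\big[(X-a'(\theta))e^{\theta(X-y)};X>y\big]=-E\big[(X-a'(\theta))e^{\theta(X-y)};X\le y\big].$$
The two forms agree because $E[(X-a'(\theta))e^{\theta X}]=0$.

Use the first form for $y\ge0$ and the second for $y<0$, so that $y$ always lies between $0$ and $X$. Fix $\eta>0$ with $[-3\eta,3\eta]\subset\Omega$. For $|\theta|\le\eta$ and $k=0,1,2$,
$$|\partial_\theta^kr_\theta(y)|\le C\,E\big[(1+|X|)^3e^{\eta|X|};|X|\ge|y|\big]\le C'e^{-\eta|y|}.\tag{10}$$
By Fubini's theorem, with the value at $\theta=0$ taken by continuity,
$$D(\theta):=\int r_\theta(y)\,dy=E\Big[(X-a'(\theta))\frac{e^{\theta X}-1}{\theta}\Big]=\frac{a'(\theta)}\theta=1+\frac{\rho_3}2\theta+\frac{\rho_4}6\theta^2+\cdots.$$
The function $D$ is smooth and positive, and $(\log D)''(0)=2\kappa$ with $\kappa=\rho_4/6-\rho_3^2/8$.

In (9), replace $f^{*(n-1)}(s-y)$ first by $\pi_{n-1}(s-y)$ and then by $\pi_{n-1}(s)$. Proposition 2 and (10) give, uniformly for $|\theta|\le\eta$,
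$$J^{(k)}(\theta)=\pi_{n-1}(s)D^{(k)}(\theta)+O(h^2)\quad(k=0,1,2),\qquad \pi_{n-1}(s)\sim h\phi(z).$$
Consequently $(\log J)'(0)=O(1)$ and $(\log J)''(\theta)=2\kappa+O(h+|\theta|)$. Taylor's formula in (9) now yields, for $|t|\le2L$,
$$\log\beta'(ht)=\text{const}+\tau_nt-\frac{t^2}2-\frac{h\rho_3}6t^3+h^2\Big(\kappa t^2-\frac{\rho_4}{24}t^4\Big)+O\big(h^3(1+|t|)^5\big),\tag{11}$$
where $\tau_n=hs+h(\log J)'(0)$ is bounded. We will not need to compute $\tau_n$.

**Step 2: Completing the square.** Write $\tau_n=z+h\rho_3(z^2+2)/6+\ell$, so that $\ell=O(1)$. Put $t=\psi(v)$ in (11), and add $\log\psi'=h\psi_1'+h^2(\psi_2'-\frac12\psi_1'^2)+R$. This gives
$$\log H'(v)=\text{const}+\ell\psi(v)-\tfrac12(v-z)^2+hB_1(v)+h^2B_2(v)+R,$$
where
$$\begin{aligned}
B_1&=\psi_1'-(v-z)\psi_1+\tfrac16\rho_3\big[(z^2+2)v-v^3\big],\\
B_2&=\big[\psi_2'-(v-z)\psi_2\big]-\tfrac12(\psi_1^2+\psi_1'^2)+\tfrac16\rho_3(z^2+2-3v^2)\psi_1+\kappa v^2-\tfrac1{24}\rho_4v^4 .
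\end{aligned}$$
The map $Q\mapsto Q'-(v-z)Q$ raises the degree of a polynomial by one. We can therefore cancel all powers $v^k$ with $k\ge2$, from the highest down, using polynomials that vanish at $0$. This is how (6) was chosen.

To check it, note first that $B_1=-\rho_3z/6$. Next, with $\equiv$ denoting equality up to an affine function of $v$,
$$\begin{aligned}
\psi_2'-(v-z)\psi_2&\equiv\tfrac1{24}\rho_4(v^4-4v^2)-\tfrac1{72}\rho_3^2\big[5v^4+4zv^3-(3z^2+17)v^2\big],\\
-\tfrac12(\psi_1^2+\psi_1'^2)&\equiv-\tfrac1{72}\rho_3^2\big[v^4+2zv^3+(z^2+4)v^2\big],\\
\tfrac16\rho_3(z^2+2-3v^2)\psi_1&\equiv\tfrac1{72}\rho_3^2\big[6v^4+6zv^3-(2z^2+4)v^2\big].
\end{aligned}$$
The right sides add up to $\rho_4v^4/24-\kappa v^2$, so $B_2$ is affine. Since $h^2v=h^2\psi(v)+R$, we may absorb $hB_1+h^2B_2$ into the constant and into $\ell$. Thus
$$H'(v)=\text{const}\cdot\phi(v-z)\,e^{\ell\psi(v)+R},\qquad \ell=O(1).\tag{12}$$

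**Step 3: The level of the test determines $\ell$.** Put $\varepsilon=h|\ell|+h^3$. Since $\psi(v)=v+O(h(1+|v|)^3)$, we can rewrite (12) as
$$H'(v)=K\,\phi(v-z-\ell)\big[1+O(\varepsilon(1+|v|)^C)\big],\qquad |v|\le L,$$
with $K$ free of $v$. Integrating over $[-L,L]$ and using (3) gives $K=1+O(\varepsilon)$. Integrating over $[-L,0]$ then gives
$$H(0)=\Phi(-z-\ell)+O(\varepsilon).$$
But $\psi(0)=0$, so $H(0)=\beta(0)=\alpha=\Phi(-z)$ exactly. As $\ell$ is bounded, the mean value theorem gives $|\ell|\le C(h|\ell|+h^3)$, and hence $\ell=O(h^3)$. The term $\ell\psi(v)$ in (12) is therefore of the form $R$. This proves (4) and completes the proof of Theorem 1. $\square$

## References

[1] Bally, V. and Caramellino, L. (2014). Asymptotic development for the CLT in total variation distance. arXiv:1407.0896.

[2] Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. B* **57** 289–300.

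[3] Berger, J. O. and Sellke, T. (1987). Testing a point null hypothesis: the irreconcilability of p values and evidence. *J. Amer. Statist. Assoc.* **82** 112–122.

[4] Casella, G. and Berger, R. L. (1987). Reconciling Bayesian and frequentist evidence in the one-sided testing problem. *J. Amer. Statist. Assoc.* **82** 106–111.

[5] Choi, K. P. (1994). On the medians of gamma distributions and an equation of Ramanujan. *Proc. Amer. Math. Soc.* **121** 245–251.

[6] Cornish, E. A. and Fisher, R. A. (1938). Moments and cumulants in the specification of distributions. *Rev. Inst. Internat. Statist.* **5** 307–320.

[7] DasGupta, A. and Zhang, T. (2006). On the false discovery rates of a frequentist: Asymptotic expansions. *IMS Lecture Notes–Monograph Series* **50** 190–212. arXiv:math/0611671.

[8] Fisher, R. A. (1930). Inverse probability. *Proc. Cambridge Philos. Soc.* **26** 528–535.

[9] Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* **7** 935–952.

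[10] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[11] Johnson, B. R. and Truax, D. R. (1974). Asymptotic behavior of Bayes tests and Bayes risk. *Ann. Statist.* **2** 278–294.

[12] Prokhorov, Yu. V. (1952). A local theorem for densities. *Dokl. Akad. Nauk SSSR* **83** 797–800.

[13] Reiss, R.-D. (1976). Asymptotic expansions for sample quantiles. *Ann. Probab.* **4** 249–258.

[14] Sorić, B. (1989). Statistical "discoveries" and effect-size estimation. *J. Amer. Statist. Assoc.* **84** 608–610.

[15] Storey, J. D. (2003). The positive false discovery rate: a Bayesian interpretation and the q-value. *Ann. Statist.* **31** 2013–2035.

[16] Veronese, P. and Melilli, E. (2016). Some asymptotic results for fiducial and confidence distributions. arXiv:1612.04288.

[17] Welch, B. L. and Peers, H. W. (1963). On formulae for confidence points based on integrals of weighted likelihoods. *J. Roy. Statist. Soc. B* **25** 318–329.
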